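# Runge's phenomenon for the convex hierarchical penalty with a polynomial basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the out-of-sample error of the hierarchical penalty estimator of Haris, Shojaie and Simon, computed by their algorithm from a polynomial basis. The noise is Gaussian, the covariates are uniform on $[0,1]^p$, and the penalty and function class have order $m>p/2$. With a complete basis and the theoretically recommended tuning, the squared error in the empirical norm is of order $n^{-2m/(2m+p)}$. We show that this rate extends to the $L_2$ norm when $m$ exceeds $m_p=\{p+1+(p^2+6p+1)^{1/2}\}/4$. When $m<m_p$, the $L_2$ error is instead at least $\exp(cn^{1/p})$ with probability tending to one, for every square-integrable regression function, and no other tuning restores the minimax rate. For every pre-truncation level, we determine up to logarithmic factors the smallest worst-case median error that any tuning rule can achieve.

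## 1. Introduction and motivation

Suppose that we observe $y_i=f^0(x_i)+\varepsilon_i$ $(i=1,\ldots,n)$. The $x_i$ are independent with the uniform law $Q$ on $[0,1]^p$, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the $x_i$. An estimate can be judged in the empirical norm, $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$, or in the norm $\|g\|_Q^2=\int g^2\,dQ$, which governs prediction at a new point.

Haris et al. (2019) expand $f^0$ in an ordered basis and penalize the tails of the expansion, with weights $w_k=k^m-(k-1)^m$. One attraction of their method is that the size of the basis needs little thought: one may use a complete basis, or any sufficiently large pre-truncation level. They prove a minimax lower bound of order $n^{-2m/(2m+p)}$ for their hierarchical class and, for bounded bases, an upper bound of the same order. However, the lower bound concerns $\|\cdot\|_Q$ and the upper bound concerns $\|\cdot\|_n$.

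In this manuscript, we determine how far the upper bound extends to $\|\cdot\|_Q$ for polynomials, the basis of their experiments. Two exponential effects compete. A polynomial of degree $k$ can be larger between the design points than on them by a factor of roughly $\exp(k^2n^{-1/p})$; this is Runge's phenomenon. With tuning parameter $\lambda$, the penalty damps the noise of degree $k$ by a factor of roughly $\exp(-n\lambda^2k^{2m-p})$. For a complete basis and the recommended $\lambda$, the two exponents balance at

$$m_p=\frac{p+1+(p^2+6p+1)^{1/2}}{4}.$$

Thus $m_1=(1+\sqrt2)/2\approx1.21$, $m_2\approx1.78$ and $m_3\approx2.32$. Above $m_p$, the estimator is minimax out of sample. Below it, the estimator keeps its rate at the design points but is exponentially large on a fixed proportion of the cube.

Increasing $\lambda$ removes the explosion at the cost of bias, and Table 1 gives the best resulting rate. For $(p,m)=(1,1)$, $(3,2)$ and $(5,3)$ it is $n^{-1/2}$, whereas the minimax rates are $n^{-2/3}$, $n^{-4/7}$ and $n^{-6/11}$.

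**Table 1.** Squared $L_2(Q)$ error with a complete polynomial basis. The last column is the worst-case median error, up to logarithmic factors.

| Order | Recommended tuning | Best tuning rule |
|---|---|---|
| $m>m_p$ | $n^{-2m/(2m+p)}$ | $n^{-2m/(2m+p)}$ |
| $(p+1)/2\le m<m_p$ | at least $\exp(cn^{1/p})$ | $n^{-(2m-1)/(2p)}$ |
| $p/2<m\le(p+1)/2$ | at least $\exp(cn^{1/p})$ | $n^{-(4m-1)/(4m+2p)}$ |

## 2. Methodology

### 2.1 The estimator and the function class

Fix $p\ge1$, $m>p/2$ and $M,\sigma>0$. Let $\Pi_k$ be the space of polynomials of total degree at most $k$, with dimension $D_k=\binom{k+p}{p}$. Put $N=n^{1/p}$, and let $K_{\max}\asymp N$ be the largest $k$ with $D_k\le n$. Define

$$\Omega_n(g)=\sum_{k\ge1}w_k\operatorname{dist}_n(g,\Pi_{k-1}),\qquad \Omega_Q(g)=\sum_{k\ge1}w_k\operatorname{dist}_Q(g,\Pi_{k-1}),$$

where the distances are taken in $\|\cdot\|_n$ and $\|\cdot\|_Q$. For a pre-truncation degree $1\le K\le K_{\max}$, the estimator is

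$$\hat f_\lambda=\operatorname*{argmin}_{g\in\Pi_K}\ \tfrac12\|y-g\|_n^2+\lambda\,\Omega_n(g).\tag{1}$$

We call the basis complete when $K=K_{\max}$. The hierarchical class for the Legendre basis is $\mathcal F=\{f\in L_2(Q):\Omega_Q(f)\le M\}$.

Problem (1) is the one solved by Algorithm 1 of Haris et al. (2019), with their multivariate weights when $p>1$ and with an unpenalized intercept. That algorithm first orthonormalizes the basis on the sample. Their initial formula for the penalty equals $\Omega_n$ for such a basis but can differ for a non-orthogonal one; our results concern (1). Our $\lambda$ is the $\lambda_n^2$ of their Proposition 2, so the recommended tuning is $\lambda\asymp n^{-2m/(2m+p)}$.

### 2.2 The one-pass solution

Almost surely, $\|\cdot\|_n$ is a norm on $\Pi_K$. Let $H_0=\Pi_0$, and let $H_k$ be the empirical orthogonal complement of $\Pi_{k-1}$ in $\Pi_k$, of dimension $d_k\asymp k^{p-1}$. For $g\in\Pi_K$, write $g_k$ for its component in $H_k$, with $g_k=0$ for $k>K$. Put $g_{u:v}=\sum_{k=u}^vg_k$.

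Let $Y$, $\theta$ and $z$ be the empirical projections of $y$, $f^0$ and $\varepsilon$ on $\Pi_K$. Then $Y=\theta+z$ and, given the design, $z$ is a spherical Gaussian vector with variance $\sigma^2/n$ per coordinate.

Put $a_k=\lambda w_k$ and $a_{u:v}=\sum_{k=u}^va_k$. Starting from $r_k=0$ for $k>K$, define

$$\rho_k=(r_{k+1}^2+\|Y_k\|_n^2)^{1/2},\qquad r_k=(\rho_k-a_k)_+,\qquad s_k=\prod_{j=1}^k\frac{r_j}{\rho_j},$$

with $s_0=1$ and $0/0=0$. One pass of group soft-thresholding, from the innermost group outwards, solves (1) (Jenatton et al., 2011). This gives

$$\hat f_\lambda=\sum_{k=0}^Ks_kY_k.\tag{2}$$

### 2.3 Relationship to existing results

The instability of unpenalized polynomial fitting is classical. Coppersmith & Rivlin (1992) showed that univariate polynomials of degree $k$, bounded on $n$ equispaced points, can reach size $\exp(ck^2/n)$ but not exceed $\exp(Ck^2/n)$. Rakhmanov (2007) refined this by potential theory, and Adcock et al. (2019) treated other deterministic designs. For uniform random designs on an interval, Cohen et al. (2013) and Xu & Zhang (2024) locate the stability limit of least squares near $k=n^{1/2}$.

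The impossibility theorem of Platte et al. (2011), and its extensions by Adcock et al. (2019) and Xu & Zhang (2024), cover nonlinear methods. They assume faster than root-exponential convergence for analytic functions, so they do not decide the behaviour of (1). Indeed, we find that (1) is minimax at every degree up to $K_{\max}$ when $m>m_p$, provided the degree is not too small. Rauhut & Ward (2016) and Wein & Wojtowytsch (2026) study interpolation regularized by coefficient norms that are fixed in advance. In contrast, $\Omega_n$ sees a polynomial only at the design points.

Bien et al. (2016) use a representation like (2) for covariance estimation. Yan & Bien (2017, Proposition 1) show that the nested group lasso shrinks exponentially with depth, for unit weights and a tuning parameter above the noise level. We need bounds in both directions, including at much smaller tuning parameters. To our knowledge, neither the threshold $m_p$ nor the two slower rates in Table 1 has appeared before.

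## 3. Theoretical results

### 3.1 Summary of theoretical contributions

Section 3.2 quantifies the growth of polynomials between design points, and Section 3.3 quantifies the damping. Sections 3.4 and 3.5 combine them to give the main theorems. Proofs are in the appendices.

Limits are taken as $n\to\infty$ along an arbitrary sequence $K=K_n$. Inequalities are asserted for large $n$, and "with high probability" means with probability tending to one. The positive constants $c$ and $C$ may change between lines and depend only on fixed quantities. Put $\ell=\lceil\log n\rceil$ and

$$R=n^{1/(2m+p)},\qquad \lambda_*=R^{-2m},\qquad \lambda_{\rm d}=\frac{K^{1+p/2-m}}{(nN)^{1/2}},\qquad \lambda_{\rm t}=R^{1/2-2m}.$$

Here $R$ is the usual optimal degree and $\lambda_*$ is the minimax rate. At $\lambda_{\rm d}$, damping overtakes growth at degree $K$. At $\lambda_{\rm t}$, the fit is truncated at a degree of order $R$. Direct calculation gives

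$$\frac{\lambda_{\rm d}}{\lambda_*}=\Big(\frac RK\Big)^{m-p/2}\frac{K}{N^{1/2}},\qquad n\lambda^2K^{2m-p}=\frac{\lambda^2}{\lambda_{\rm d}^2}\frac{K^2}{N},\qquad n\lambda^2R^{2m-p-1}=\frac{\lambda^2}{\lambda_{\rm t}^2}.\tag{3}$$

Since $m>p/2$, the ratio $N^{1/2}/R$ is a positive power of $n$.

### 3.2 Polynomials between the design points

We use two known results. Below, $T_k$ is the Chebyshev polynomial and $\|\cdot\|_\infty$ is the supremum norm on the cube.

**Theorem A** (Cohen et al., 2013, Theorem 1). *There is a universal $\kappa>0$ with the following property. If $L_1,\ldots,L_D$ are $Q$-orthonormal and $\sup_x\sum_jL_j(x)^2\le\kappa n/\log n$, then with probability at least $1-2/n$ we have $\frac12\|g\|_Q^2\le\|g\|_n^2\le\frac32\|g\|_Q^2$ for all $g$ in their span.*

**Theorem B** (Brudnyi & Ganzburg, 1973). *If $g\in\Pi_k$, $0<t<1$, and $S\subset[0,1]^p$ has $Q(S)\ge1-t^{2p}$, then*

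$$\|g\|_\infty\le T_k\Big(\frac{1+t^2}{1-t^2}\Big)\sup_S|g|\le\Big(\frac{1+t}{1-t}\Big)^k\sup_S|g|.$$

Parts (b) and (c) of the next lemma are the multivariate, random-design forms of the Coppersmith–Rivlin bounds that we need.

**Lemma 1** (Comparison of norms). *Let $k_1=\lfloor N^{1/2}/\ell\rfloor$ and $k_2=\lfloor N/\ell^3\rfloor$. The following hold with high probability.*

*(a) For all $g\in\Pi_{k_1}$, $\frac12\|g\|_Q^2\le\|g\|_n^2\le\frac32\|g\|_Q^2$.*

*(b) For all $1\le k\le k_2$ and $g\in\Pi_k$, $\|g\|_Q\le2n^{1/2}\exp(C\ell^2k^2/N)\|g\|_n$.*

*(c) If $K^2/N\ge n^\gamma$ for a fixed $\gamma>0$, then $\|g\|_Q\ge\exp(c_0K^2/N)\|g\|_n$ on some two-dimensional subspace of $\Pi_K$, where $c_0=c_0(p)>0$.*

### 3.3 Shrinkage results for the hierarchical penalty

The first two lemmas are deterministic.

**Lemma 2** (Block inequalities). *Let $1\le u\le v\le K$ and $W=r_{v+1}^2+\|Y_{u:v}\|_n^2$.*

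*(a) We have $r_u\ge\|Y_{u:v}\|_n-a_{u:v}$ and $r_u^2\le(r_{v+1}-a_{u:v})_+^2+\|Y_{u:v}\|_n^2$.*

*(b) If $\lambda>0$, then $s_v\le\exp(-2a_{u:v}^2/W)$. Moreover, $s_v=0$ if $\sum_{j=u}^va_j^2>W$.*

**Lemma 3** (A reverse Lipschitz bound). *Fix $\lambda$ and the design. Let inputs $Y,Y'\in\Pi_K$ give outputs $g,g'$ in (2), with $s_K,s_K'\ge s>0$. Then $\langle Y-Y',g-g'\rangle_n\ge s\|Y-Y'\|_n^2$.*

Lemma 3 is a local form of the co-coercivity of convex gradients. It lets us rule out cancellation among the large terms of the nonlinear sum (2).

**Lemma 4** (Damping). *Fix $A,M'>0$. There is a constant $C_1\ge1$ with the following property, where $J=\lceil C_1R\rceil$. Suppose that $\Omega_n(f^0)\le M'$ and*

$$\|z_{0:k}\|_n^2\le2\sigma^2D_k/n\quad\text{for all }k\ge R.\tag{4}$$

*Then, for every $\lambda\ge A\lambda_*$:*

*(a) $r_u\le\|Y_{u:2u-1}\|_n$ for all $u\ge J$;*

*(b) for $2J\le k\le K$, we have $s_k\le\exp(-cn\lambda^2k^{2m-p})$, and $s_k=0$ if $n\lambda^2k^{2m-p-1}\ge C$;*

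*(c) $\|\hat f_\lambda-\theta\|_n^2\le C\lambda$.*

Event (4) has high probability, by the chi-squared tail bound and a union bound. Lemmas 1 and 4 yield our upper bound.

**Proposition 1.** *Let $\lambda\ge A\lambda_*$ be nonrandom, with $A>0$ fixed. Uniformly over $f^0\in\mathcal F$,*

$$\|\hat f_\lambda-f^0\|_n^2=O_P(\lambda+K^{-2m}).$$

*If $K\le N^{1/2}$ or $\lambda\ge\ell^2\min(\lambda_{\rm d},\lambda_{\rm t})$, the same bound holds for $\|\hat f_\lambda-f^0\|_Q^2$.*

For the converse, we sometimes need a weak signal that prevents early truncation. Let $P_k$ be the orthonormal Legendre polynomial of degree $k$ in the first coordinate. Define

$$\xi=\ell^{-1}\lambda_{\rm t}\sum_{1\le k\le R}k^{m-1}\eta_kP_k,\tag{5}$$

where the $\eta_k$ are standard normal, independent of each other and of the design and noise. As $m>1/2$, we have $E\|\xi\|_Q^2\le C\lambda_*/\ell^2$.

**Proposition 2.** *There is $B_0=B_0(m,p)\ge1$ with the following property. Let $K^2/N\ge n^\gamma$ for a fixed $\gamma>0$, and let $f^1$ be any nonrandom function, possibly depending on $n$. Suppose that either*

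*(I) $f^0=f^1$ and $\mu=\ell^{-B_0}\min(\lambda_{\rm d},n^{-1/2})$; or*

*(II) $f^0=f^1+\xi$ and $\mu=\ell^{-B_0}\min(\lambda_{\rm d},\lambda_{\rm t})$.*

*Then, with high probability,*

$$\inf_{0\le\lambda\le\mu}\|\hat f_\lambda\|_Q\ge\exp\{c_0K^2/(2N)\}.$$

### 3.4 Rates under the recommended tuning

The number $m_p$ is the positive root of $(2m-1)(2m+p)=4mp$, and it lies between $(p+1)/2$ and $1+p/2$. For $m\le m_p$, the degree at which $\lambda_{\rm d}=\lambda_*$ is

$$K_c=(NR^{p-2m})^{1/(2+p-2m)}.$$

**Theorem 1.** *Assume the model of Section 1 with $m>p/2$. Let $\lambda=A\lambda_*$ and $A'R\le K\le K_{\max}$, for fixed $A,A'>0$. There is $B=B(m,p)$ such that the following hold.*

*(i) Uniformly over $f^0\in\mathcal F$, $\|\hat f_\lambda-f^0\|_n^2=O_P(n^{-2m/(2m+p)})$.*

*(ii) If $m>m_p$, or if $m\le m_p$ and $K\le\ell^{-B}K_c$, the same bound holds for $\|\hat f_\lambda-f^0\|_Q^2$.*

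*(iii) If $m<m_p$ and $K\ge\ell^BK_c$, which includes $K=K_{\max}$, then for every $f^0\in L_2(Q)$, with high probability,*

$$\|\hat f_\lambda-f^0\|_Q\ge e^{cK^2/N},\qquad Q\{x:|\hat f_\lambda(x)|\ge e^{cK^2/N}\}\ge c(K/N)^{2p}.$$

Part (i) confirms, in the present setting, the conjecture of Haris et al. (2019, Section 3.1) that a pre-truncation level of order $R$ suffices. Part (ii) supports their use of $m=2$ or $3$ in one dimension. Part (iii) shows that a pre-truncation level can also be too large, even when $f^0=0$.

For $p=1$ we have $K_c=n^{2/\{(2m+1)(3-2m)\}}$. Hence their conservative choice $K\asymp n^{2/3}$ falls under part (iii) whenever $1/2<m<1$.

### 3.5 Rates under arbitrary tuning

Define

$$\mathcal E_n(K)=\inf_{\hat\lambda}\ \sup_{f^0\in\mathcal F}\ \operatorname{median}\|\hat f_{\hat\lambda}-f^0\|_Q^2,$$

where the infimum is over all nonnegative measurable functions of the data, including cross-validation.

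**Theorem 2.** *Assume the model of Section 1 with $m>p/2$, and put*

$$\Delta_n(K)=K^{-2m}+\lambda_*+\min(\lambda_{\rm d},\lambda_{\rm t}).$$

*There is $B=B(m,p)$ such that, for large $n$ and all $1\le K\le K_{\max}$,*

$$\ell^{-B}\Delta_n(K)\le\mathcal E_n(K)\le\ell^B\Delta_n(K).$$

*If $\min(\lambda_{\rm d},\lambda_{\rm t})\ge\ell^B(K^{-2m}+\lambda_*)$, there is a sequence $f^0=f^0_n\in\mathcal F$ for which, with high probability,*

$$\inf_{\lambda\ge0}\|\hat f_\lambda-f^0\|_Q^2\ge\ell^{-B}\Delta_n(K).$$

The last statement covers the whole regularization path, so even an oracle that knows $f^0$ cannot tune away the loss.

**Corollary 1.** *Up to logarithmic factors, $\mathcal E_n(K_{\max})$ is given by the last column of Table 1.*

**Corollary 2.** *The choice $K=\lfloor n^{1/(2p)}\rfloor$, with $\lambda\asymp\lambda_*$, attains the minimax rate in $\|\cdot\|_Q$ for every $m>p/2$. If instead $K\asymp n^\alpha$ with $0<\alpha\le1/p$ and $\alpha\ne1/(2p)$, then $\mathcal E_n(K)/\lambda_*$ grows at least as fast as a power of $n$ for all $m$ sufficiently close to $p/2$.*

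Thus, among powers of $n$, only a basis with of order $n^{1/2}$ functions is safe for all orders.

Theorem 1 does not decide the out-of-sample behaviour when $K$ is within a logarithmic factor of $K_c$, which includes a complete basis at $m=m_p$. We also do not treat additive models, other bases, or a penalty whose order differs from that of the class.

## Appendix A. Proofs for Section 3.2

*Proof of Lemma 1(a).* Since $P_j^2\le2j+1$, the product Legendre basis $(P_\alpha)$ of $\Pi_k$ satisfies $\sum_\alpha P_\alpha^2\le(k+1)^{2p}$. At $k=k_1$ this is $o(n/\log n)$, so Theorem A applies. The same bound gives

$$\|g\|_\infty\le(k+1)^p\|g\|_Q\qquad(g\in\Pi_k).\tag{A.1}$$

∎

*Proof of Lemma 1(b).* Put $h=\ell^2/N$ and divide the cube into $\lceil1/h\rceil^p\le n$ equal subcubes. Each is empty with probability at most $\exp(-\ell^{2p}/2^p)$. So, with high probability, every point of the cube is within $h$ of some design point in each coordinate.

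Let $\delta=(120pkh)^2$, which is at most $1/4$ for $k\le k_2$. Let $\Gamma_t$ be the Green function of $\mathbb C\setminus[t,1-t]$ with pole at infinity, extended by zero to the segment. Define

$$U(\zeta)=\frac k\delta\int_0^\delta\Gamma_t(\zeta)\,dt.$$

This function is continuous, nonnegative and harmonic off $[0,1]$. It vanishes on $[\delta,1-\delta]$ and equals $k\log|\zeta|+O(1)$ at infinity. Off $[0,1]$,

$$|\nabla\Gamma_t(\zeta)|=|(\zeta-t)(\zeta-1+t)|^{-1/2}\le2|\zeta-t|^{-1/2}+2|\zeta-1+t|^{-1/2},$$

because one of the two distances is at least $1/4$. Each inverse square root has integral at most $3\delta^{1/2}$ over $t\in[0,\delta]$. Hence $U$ is Lipschitz on $\mathbb C$ with constant $\Lambda=12k\delta^{-1/2}=1/(10ph)$, and $U\le\Lambda\delta$ on $[0,1]$.

Let $0\ne g\in\Pi_k$. In each complex coordinate separately, $\log|g(\zeta)|-\sum_jU(\zeta_j)$ is subharmonic off $[0,1]$ and bounded above. By the maximum principle, applied one coordinate at a time, its supremum over $\mathbb C^p$ is attained at some $x^*\in[0,1]^p$. Therefore

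$$\|g\|_\infty\le e^{p\Lambda\delta}|g(x^*)|,\qquad |g(\zeta)|\le|g(x^*)|\exp\Big(\Lambda\sum_j|\zeta_j-x^*_j|\Big).$$

Take a design point $x_i$ within $h$ of $x^*$, and put $\varphi(t)=g\{x^*+t(x_i-x^*)\}$. Then $|\varphi(t)|\le e|\varphi(0)|$ for complex $|t|\le10$. By Schwarz's lemma, $|\varphi(1)-\varphi(0)|\le(e+1)|\varphi(0)|/10$. Thus $|g(x^*)|\le2|g(x_i)|\le2n^{1/2}\|g\|_n$. Finally, $p\Lambda\delta=1440p^2k^2h$. ∎

*Proof of Lemma 1(c).* For a small constant $c_1$, set

$$\nu=\lfloor c_1K^2/N\rfloor,\qquad L=\lfloor K/(2\nu)\rfloor,\qquad\delta=\nu/(2N),\qquad\delta'=p/(4L^2).$$

As $K\le CN$, we may assume that $\nu\le K/2$ and $\delta\le1$. Then $L\ge K/(4\nu)$, so $\delta'/\delta\le8pc_1$. We also require $512pc_1\le1/(16e)$.

Write $|x|_1$ for the sum of the coordinates of $x$. The number of design points with $|x_i|_1\le\delta$ is binomial, with mean $\nu^p/(2^pp!)\le D_\nu/2$. With high probability it is at most $D_\nu-2$. In that case a two-dimensional space of polynomials in $\Pi_\nu$ vanishes at all these points.

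Take a nonzero $g$ in this space, scaled so that its maximum modulus on $\{x\ge0:|x|_1\le\delta'\}$ is one. Chebyshev's extremal inequality, applied on rays from the origin, gives

$$|g(x)|\le T_\nu(2|x|_1/\delta'-1)\le(4|x|_1/\delta')^\nu\qquad(|x|_1\ge\delta').$$

We localize $g$ with a Fejér kernel. Define

$$F(x)=\Big\{\frac{\sin(Lt)}{L\sin t}\Big\}^2,\qquad\text{where }|x|_1=p\sin^2t,\quad 0\le t\le\pi/2.$$

This is a polynomial of degree $L-1$, and $F(x)\le4\delta'/|x|_1$. If $|x|_1\le\delta'$, then $Lt\le\pi/4$ and $F(x)\ge4/\pi^2>1/4$.

Hence $gF^{2\nu}\in\Pi_K$ has supremum norm at least $16^{-\nu}$. At each design point, it either vanishes or has modulus at most $(64\delta'/\delta)^\nu\le(16e)^{-\nu}$. By (A.1),

$$\|gF^{2\nu}\|_Q\ge(K+1)^{-p}e^\nu\|gF^{2\nu}\|_n.$$

Since $\nu\ge cn^\gamma$, the claim holds with $c_0=c_1/2$. ∎

## Appendix B. Proofs for Section 3.3

### B.1 Initial results

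*Proof of Lemma 2.* For $\alpha,\beta,a\ge0$, the triangle inequality gives

$$\{(\alpha^2+\beta^2)^{1/2}-a\}_+\le\{(\alpha-a)_+^2+\beta^2\}^{1/2}.$$

Both parts of (a) follow by downward induction on $u$. For the first, take $\alpha=\|Y_{u+1:v}\|_n$, $\beta=\|Y_u\|_n$ and $a=a_{u+1:v}$. For the second, take $\alpha=(r_{v+1}-a_{u+1:v})_+$, $\beta=\|Y_{u:v}\|_n$ and $a=a_u$.

For (b), suppose that $s_v>0$. For $j\le v$ we then have $r_j>0$ and

$$e_j:=\rho_j^2-r_j^2=a_j(2r_j+a_j)\ge a_j^2.$$

Telescoping gives $\sum_{j=u}^ve_j=W-r_u^2\le W$, which proves the second claim. Since $\log(1+x)\ge2x/(2+x)$ for $x\ge0$, we also have $\log(\rho_j/r_j)\ge2a_j^2/e_j$. Summing and applying the Cauchy–Schwarz inequality proves the first claim. ∎

*Proof of Lemma 3.* Put $t_j=\|g_{j:K}\|_n$. Downward induction gives $t_j=s_j\rho_j>0$, so $s_j^{-1}-s_{j-1}^{-1}=a_j/t_j$. With $u_j=g_{j:K}/t_j$, it follows that

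$$s_K^{-1}=1+\sum_{j=1}^Ka_j/t_j,\qquad Y=g+\sum_{j=1}^Ka_ju_j.$$

The same holds for the primed quantities. Let $\bar t_j=(t_j+t_j')/2$. As $u_j$ and $u_j'$ are unit vectors, $\langle u_j-u_j',g-g'\rangle_n=\bar t_j\|u_j-u_j'\|_n^2$. The triangle and Cauchy–Schwarz inequalities give

$$\|Y-Y'\|_n^2\le\Big(1+\sum_j\frac{a_j}{\bar t_j}\Big)\Big(\|g-g'\|_n^2+\sum_ja_j\bar t_j\|u_j-u_j'\|_n^2\Big).$$

The second factor equals $\langle Y-Y',g-g'\rangle_n$. By convexity, the first is at most $(1/s_K+1/s_K')/2\le1/s$. ∎

*Proof of Lemma 4.* The distances in $\Omega_n$ decrease with $k$, and $w_1+\cdots+w_u=u^m$. Hence, for $u\ge R$,

$$\|\theta_{u:K}\|_n\le\operatorname{dist}_n(f^0,\Pi_{u-1})\le M'u^{-m}\le M'(u^p/n)^{1/2}.$$

Also $\lambda u^m\ge A(u/R)^{m-p/2}(u^p/n)^{1/2}$. By (4), for large $C_1$ and all $u\ge J$,

$$\max(\|Y_{u:4u-1}\|_n,\|z_{0:4u}\|_n)\le C(u^p/n)^{1/2}\le(1-2^{-m})\lambda u^m\le a_{u:2u-1}.\tag{B.1}$$

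For (a), use downward induction. If $2u>K$, apply Lemma 2(a) with $v=K$. Otherwise $r_{2u}\le\|Y_{2u:4u-1}\|_n\le a_{u:2u-1}$, and we apply it with $v=2u-1$.

For (b), apply Lemma 2(b) with $u=\lfloor k/2\rfloor$ and $v=2u-1$, noting that $s_k\le s_v$. By (a) and (B.1),

$$W\le Cu^p/n,\qquad a_{u:v}\ge c\lambda u^m,\qquad\sum_{j=u}^va_j^2\ge a_{u:v}^2/u.$$

Both claims follow.

For (c), put $u_i=2^iJ$. Grouping the weights shows that, for $g\in\Pi_K$,

$$\Omega_n(g)\ge(1-2^{-m})\sum_{i\ge0}u_i^m\|g_{u_i:2u_i-1}\|_n.$$

With (B.1), this gives $|\langle z_{J:K},g\rangle_n|\le\lambda\Omega_n(g)$. Let $\tilde f$ be the output for the input $\theta+z_{J:K}$. Its optimality condition yields

$$\|\tilde f-\theta\|_n^2\le\langle z_{J:K},\tilde f-\theta\rangle_n+\lambda\Omega_n(\theta)-\lambda\Omega_n(\tilde f)\le2\lambda\Omega_n(\theta)\le2\lambda M'.$$

Proximal maps are nonexpansive, so $\|\hat f_\lambda-\tilde f\|_n^2\le\|z_{0:J}\|_n^2\le C\lambda_*$. ∎

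### B.2 Proof of Proposition 1

Let $f^{[k]}$ be the $Q$-projection of $f^0$ on $\Pi_k$. Then

$$E\|f^0-f^{[k]}\|_n^2=\|f^0-f^{[k]}\|_Q^2\le M^2(k+1)^{-2m}.\tag{B.2}$$

The equality and Jensen's inequality give $E\,\Omega_n(f^0)\le M$. Thus the hypotheses of Lemma 4 hold with probability at least $1-M/M'-o(1)$, where $M'$ is arbitrary. Since $\|\theta-f^0\|_n\le\|f^{[K]}-f^0\|_n$, Lemma 4(c) and (B.2) prove the empirical bound.

For the second claim, write $\hat f=\hat f_\lambda$ and $k'=\min(k_1,K)$. The polynomial $\hat f_{0:k'}-f^{[k']}$ is the empirical projection of $\hat f-f^{[k']}$ on $\Pi_{k'}$. By Lemma 1(a), (B.2) and $k_1\ge R$,

$$\|\hat f_{0:k'}-f^0\|_Q^2\le4\|\hat f-f^{[k']}\|_n^2+2\|f^{[k']}-f^0\|_Q^2=O_P(\lambda+K^{-2m}).$$

It remains to bound $\hat f_{k_1+1:K}$ when $K>k_1$. If $\lambda\ge\ell^2\lambda_{\rm t}$, then (3) and Lemma 4(b) give $s_{2J}=0$. Since $2J\le k_1$, this part vanishes.

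In the remaining cases, $K\le N^{1/2}$ or $\lambda\ge\ell^2\lambda_{\rm d}$. We claim that

$$n\lambda^2k^{2m-p}\ge\max(n^c,\ \ell^4k^2/N)\qquad(k_1\le k\le K).\tag{B.3}$$

The left side is at least $A^2(k_1/R)^{2m-p}\ge n^c$, which settles all $k\le N^{1/2}$. Its ratio to $k^2/N$ is monotone in $k$ and equals $(\lambda/\lambda_{\rm d})^2$ at $k=K$. This proves (B.3).

If $K>k_2$, then (B.3) gives $n\lambda^2k_2^{2m-p-1}\ge\ell/2$, so $s_{k_2}=0$ by Lemma 4(b). For $k_1<k\le\min(K,k_2)$, we have $\|Y_k\|_n\le C$ by (B.1). Lemmas 1(b) and 4(b), with (B.3), then give

$$\|s_kY_k\|_Q\le Cn^{1/2}\exp(C\ell^2k^2/N-cn\lambda^2k^{2m-p})\le\exp(-n^{c}).$$

The sum of these terms is $o(\lambda_*^{1/2})$. ∎

### B.3 Proof of Proposition 2

*Step 1: the data are rarely small.* Put $\tau_k=(k^{p-1}/n)^{1/2}$, except that in case (II) we put $\tau_k=\ell^{-1}\lambda_{\rm t}k^{m-1}$ for $k\le R$. At $k=R$, the two formulae agree up to the factor $\ell$. Call an index $k\in[1,K]$ bad if $\|Y_k\|_n\le\tau_k/\ell$, and good otherwise.

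Condition on a design satisfying Lemma 1(a), and on the $z_j$ and $\eta_j$ with $j>k$. These determine all $Y_j$ with $j>k$. The conditional probability that $k$ is bad is at most $C/\ell$, for the following reasons.

- When the first formula defines $\tau_k$, the variable $n\|Y_k\|_n^2/\sigma^2$ is noncentral chi-squared, and so stochastically dominates $\chi^2_{d_k}$. Now use $\operatorname{pr}(\chi_d^2\le td)\le(et)^{1/2}$.
- When the second formula applies, condition also on $z_k$. Then $Y_k$ is a fixed vector plus $\tau_k\eta_k$ times a vector of norm $\operatorname{dist}_n(P_k,\Pi_{k-1})\ge2^{-1/2}$. Now use the boundedness of the normal density.

With probability at least $1-C/\ell-n(C/\ell)^\ell-o(1)$, the index $K$ is good and no $\ell$ consecutive indices are bad. On this event, any interval of $L$ indices that has $L\ge\ell$, or that ends at $K$, contains at least $L/(2\ell)$ good indices.

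*Step 2: the damping is weak.* Put $q_k=(\mu w_k/\tau_k)^2$. Under the first formula, $q_k\le Cn\mu^2k^{2m-p-1}$, and this bound is monotone in $k$. Under the second, $q_k\le C\ell^2n\mu^2R^{2m-p-1}$. By (3) and $R\le K\le CN$, in both cases (I) and (II),

$$\max_kq_k\le C\ell^{2-2B_0},\qquad\sum_{k=1}^Kq_k\le C\ell^{2-2B_0}K^2/N.\tag{B.4}$$

There is $b=b(m,p)>0$ such that $w_j\le\ell^bw_k$ and $\tau_j\ge\ell^{-b}\tau_k$ whenever $k\le j\le2\ell k$. Take $B_0=3b+6$, and set

$$L_k=\min\{\lfloor\ell^{-4b-6}/q_k\rfloor,\ \ell k,\ K-k+1\},\qquad v=k+L_k-1.$$

The first two entries of the minimum are at least $\ell$, so Step 1 applies to $[k,v]$. For every $\lambda\le\mu$,

$$\|Y_{k:v}\|_n\ge\ell^{-b-2}L_k^{1/2}\tau_k,\qquad a_{k:v}\le\ell^bL_kq_k^{1/2}\tau_k\le\tfrac12\ell^{-b-2}L_k^{1/2}\tau_k.$$

By Lemma 2(a), $r_k\ge\frac12\ell^{-b-2}L_k^{1/2}\tau_k$. Hence

$$\log(\rho_k/r_k)\le a_k/r_k\le2\ell^{b+2}(q_k/L_k)^{1/2}\le\ell^{b+2}(q_k+1/L_k).$$

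Moreover, $1/L_k\le2\ell^{4b+6}q_k+1/k+1/(K-k+1)$. Summing and using (B.4), we find that with high probability, simultaneously for all $\lambda\le\mu$,

$$\log(1/s_K)\le C\ell^{5b+8}\Big(\sum_kq_k+\ell\Big)=o(K^2/N).\tag{B.5}$$

*Step 3: there is no cancellation.* Put $G=\exp(c_0K^2/N)$, $s=G^{-1/8}$ and $t=G^{-1/2}$. Condition on $f^0$ and on a design satisfying Lemma 1(c). By the Courant–Fischer theorem, the form $\|\cdot\|_Q^2$ on $(\Pi_K,\langle\cdot,\cdot\rangle_n)$ has two eigenvalues of size at least $G^2$. Let $\pi_V$ be the empirical projection on the plane $V$ spanned by two corresponding eigenvectors. Then

$$\|g\|_Q\ge G\|\pi_Vg\|_n\qquad(g\in\Pi_K).$$

Fix $\lambda$ and condition also on $Y-\pi_VY$. Consider the values of $\pi_VY$ for which $s_K\ge s$ and $\|\pi_V\hat f_\lambda\|_n\le2t$. For any two of them, $Y-Y'\in V$, so Lemma 3 gives

$$s\|Y-Y'\|_n^2\le4t\|Y-Y'\|_n.$$

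These values therefore form a set of diameter at most $4t/s$ in a plane. Its Gaussian probability is at most $Cn(t/s)^2$.

Adding the optimality conditions at $\lambda$ and $\lambda'$ gives

$$\|\hat f_\lambda-\hat f_{\lambda'}\|_n^2\le|\lambda-\lambda'|\,\Omega_n(\hat f_\lambda-\hat f_{\lambda'})\le|\lambda-\lambda'|\,K^m\|\hat f_\lambda-\hat f_{\lambda'}\|_n.$$

So the path is $K^m$-Lipschitz. Take a net of $[0,\mu]$ with mesh $t/K^m$ and at most $2K^m/t$ points. The union of the preceding events over the net has probability at most

$$CnK^mt/s^2=CnK^mG^{-1/4}\to0.$$

By (B.5), with high probability $s_K\ge s$ at every point of the net. It follows that, with high probability, $\|\pi_V\hat f_\lambda\|_n\ge t$ for all $\lambda\le\mu$. Therefore $\|\hat f_\lambda\|_Q\ge Gt=G^{1/2}$. ∎

## Appendix C. Proofs for Sections 3.4 and 3.5

### C.1 Proof of Theorem 1

Part (i), and part (ii) for $K\le N^{1/2}$, follow from Proposition 1.

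At $K=K_{\max}$ we have $\lambda_{\rm d}\asymp n^{-(2m-1)/(2p)}$. The ratio $\lambda_{\rm d}/\lambda_*$ is then of the order of a negative power of $n$ if $m>m_p$, and of a positive power if $m<m_p$. At $K=N^{1/2}$ it is always a negative power, by (3).

If $m>m_p$, monotonicity in $K$ gives $\lambda_{\rm d}\le Cn^{-c}\lambda_*$ throughout $[N^{1/2},K_{\max}]$. If $m\le m_p$, then $\lambda_{\rm d}/\lambda_*=(K/K_c)^{1+p/2-m}$, which is at most $\ell^{-3}$ when $K\le\ell^{-B}K_c$ and $B$ is large. In both cases Proposition 1 completes part (ii).

For (iii), the same calculations show that $N^{1/2}\le K_c\le n^{-c}K_{\max}$. By (3),

$$K^2/N\ge K_c^2/N=(K_c/R)^{2m-p}\ge n^\gamma$$

for some $\gamma>0$. For large $B$ we have $\lambda_{\rm d}\ge\ell^{B_0+1}\lambda_*$, and $n^{-1/2}/\lambda_*=R^{m-p/2}$ is a positive power of $n$. So Proposition 2(I) applies to $\lambda=A\lambda_*$. With $G=\exp(c_0K^2/N)$, it gives

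$$\|\hat f_\lambda\|_\infty\ge\|\hat f_\lambda\|_Q\ge G^{1/2},$$

which proves the first claim.

For the second, let $S=\{x:|\hat f_\lambda(x)|<G^{1/4}\}$ and $t=c'K/N$, with $c'$ so small that $t\le1/2$ and $3c'<c_0/4$. If $Q(S)\ge1-t^{2p}$, Theorem B would give $\|\hat f_\lambda\|_\infty\le e^{3tK}G^{1/4}<G^{1/2}$, a contradiction. ∎

### C.2 Proof of Theorem 2

Take $B=B_0+2$. The upper bound is Proposition 1 with $\lambda=\lambda_*+\ell^2\min(\lambda_{\rm d},\lambda_{\rm t})$.

*Step 1: the classical terms.* The function $M(K+1)^{-m}P_{K+1}\in\mathcal F$ shows that $\mathcal E_n(K)\ge cK^{-2m}$.

For $c\le M$, the $\|\cdot\|_Q$-ball of radius $cR^{-m}$ in $\Pi_{\lfloor R\rfloor}$ lies in $\mathcal F$. It contains at least $2^{R^p/p!}$ points separated by $cR^{-m}/2$. The pairwise Kullback–Leibler divergences of the corresponding models are at most $2c^2R^p/\sigma^2$. For small $c$, Fano's inequality gives $\mathcal E_n(K)\ge c'\lambda_*$.

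Let $\mu=\ell^{-B_0}\min(\lambda_{\rm d},\lambda_{\rm t})$. The two bounds above suffice unless

$$\mu>\ell(K^{-2m}+\lambda_*),\tag{C.1}$$

which we now assume. The hypothesis of the theorem's last statement also implies (C.1).

By (3), $\lambda_{\rm d}\le K^{-2m}$ for $K\le R$, and $\lambda_{\rm d}\le\lambda_*$ for $R\le K\le N^{1/2}$. So (C.1) forces $K>N^{1/2}$, and

$$K^2/N=(\lambda_{\rm d}/\lambda_*)^2(K/R)^{2m-p}\ge n^\gamma$$

for some $\gamma>0$.

*Step 2: a difficult regression function.* Set

$$k_0=\lceil(M/\mu)^{1/(2m)}\rceil,\qquad\beta=Mk_0^{-m}/2,\qquad f^0=\beta\psi+\xi.$$

Here $\xi$ is given by (5), and $\psi(x)=T_{k_0}(2x^{(1)}-1)$, where $x^{(1)}$ is the first coordinate of $x$. As $\mu\to0$ and $\mu>\ell\lambda_*$, we have $k_0=o(R)$, $\beta^2\asymp\mu$ and $\lambda_*=o(\beta^2)$.

Since $|\psi|\le1$, we have $\Omega_Q(\beta\psi)\le M/2$. Also $\Omega_Q(\xi)\le R^m\|\xi\|_Q=O_P(1/\ell)$. Thus, with high probability, $f^0\in\mathcal F$ and $\|f^0\|_Q\le1$. By Proposition 2(II), the error is then exponentially large for all $\lambda\le\mu$, with high probability.

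*Step 3: bias for $\lambda\ge\mu$.* By Lemma 1(a), with high probability $\Omega_n(f^0)\le2M$ and $\|\xi\|_n=o(\beta)$. We work on this event and (4), so Lemma 4 applies with $A=1$ and $M'=2M$. For all $\lambda\ge\mu$,

$$r_{k_0+1}^2+\|Y_{1:k_0}\|_n^2\le r_J^2+\|Y_{1:J-1}\|_n^2\le\|Y_{1:2J-1}\|_n^2\le(\|f^0\|_n+\|z_{0:2J}\|_n)^2\le4\beta^2.$$

Moreover, $a_{1:k_0}\ge\mu k_0^m\ge2\beta$. Lemma 2(b) now gives $s_{k_0}\le e^{-2}<1/4$.

Comparing leading coefficients shows that

$$\langle\psi,P_{k_0}\rangle_Q=\frac{2^{2k_0-1}}{(2k_0+1)^{1/2}\binom{2k_0}{k_0}}\ge\frac12.$$

By Lemma 1(a), the component of $\psi$ in $H_{k_0}$ therefore has $\|\psi_{k_0}\|_n^2=\operatorname{dist}_n(\psi,\Pi_{k_0-1})^2\ge1/8$. Using (2), $0\le s_k\le1$ and $\|\psi\|_n\le1$, we obtain

$$\langle f^0-\hat f_\lambda,\psi\rangle_n\ge\beta(1-s_{k_0})\|\psi_{k_0}\|_n^2-\|\xi\|_n-\|z_{0:k_0}\|_n\ge\beta/16.\tag{C.2}$$

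To pass to $\|\cdot\|_Q$, let $(P_\alpha)$ be the product Legendre basis of $\Pi_K$. As $|\psi|\le1$,

$$E\sum_\alpha\langle P_\alpha,\psi\rangle_n^2\le\|\psi\|_Q^2+D_K/n\le2.$$

With high probability the sum is at most $\ell$, and then $\langle g,\psi\rangle_n^2\le\ell\|g\|_Q^2$ for all $g\in\Pi_K$. Since $f^0-\hat f_\lambda\in\Pi_K$, (C.2) gives $\|\hat f_\lambda-f^0\|_Q^2\ge c\mu/\ell$ for all $\lambda\ge\mu$.

*Step 4: conclusion.* Under the joint law of $\xi$ and the data, with high probability $f^0\in\mathcal F$ and

$$\inf_{\lambda\ge0}\|\hat f_\lambda-f^0\|_Q^2\ge c\mu/\ell\ge\ell^{-B}\Delta_n(K).$$

By Fubini's theorem, this holds with high probability for some nonrandom sequence of values of $\xi$ with $f^0\in\mathcal F$. This proves the remaining claims. ∎

### C.3 Proofs of Corollaries 1 and 2

At $K=K_{\max}$, we have $K^{-2m}=o(\lambda_*)$, $\lambda_{\rm d}\asymp n^{-(2m-1)/(2p)}$ and $\lambda_{\rm t}=n^{-(4m-1)/(4m+2p)}\ge\lambda_*$. Comparing exponents, $\lambda_{\rm d}=O(\lambda_{\rm t})$ exactly when $m\ge(p+1)/2$, and $\lambda_{\rm d}=O(\lambda_*)$ exactly when $m\ge m_p$. Corollary 1 follows from Theorem 2.

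The first claim of Corollary 2 is Proposition 1, since $R\le K\le N^{1/2}$. If $\alpha<1/(2p)$, then $\alpha<1/(2m+p)$ for $m$ near $p/2$, so $K^{-2m}/\lambda_*$ grows as a power of $n$. If $\alpha>1/(2p)$, then by (3) the exponent of $n$ in $\lambda_{\rm d}/\lambda_*$ tends to $\alpha-1/(2p)>0$ as $m\downarrow p/2$, while $\lambda_{\rm t}/\lambda_*=R^{1/2}$. In both cases Theorem 2 gives the result. ∎
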